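# The Price of Forgetting in Bidirectional Associative Memory

Claude

*Autonomous unpublished manuscript*

A bidirectional associative memory (BAM) whose smaller layer has $n$ neurons holds about $C=n/(2\log n)$ random pairs without error. Leung and Chan showed that exponentially decaying weights, which can learn indefinitely, keep the most recent $C/e$ pairs. We ask whether another forgetting rule can do better. The patterns are unbiased, the layers have comparable sizes, and each synapse is a stationary Markov chain driven by the product of its two neurons' values. We prove that $C/e$ is asymptotically optimal among all rules that update one real variable in an order-preserving and gradual way. It is also optimal among all rules in detailed balance, however many hidden states they have. Outside these classes the loss can be avoided: a finite-state rule keeps the most recent $(1-\varepsilon)C$ pairs. Its entropy production per memory lifetime is bounded in $n$, and every such bound must diverge as $\varepsilon\to0$.

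## 1 Introduction

The BAM (Kosko 1988) has a layer $F_X$ of $n$ neurons, a layer $F_Y$ of $p$ neurons, and weights $w_{ij}$ between them. We take $n\le p=O(n)$ and let $n\to\infty$. The network learns $t$ library pairs whose components are independent $\pm1$ equiprobable variables. We index the pairs by age, so that $(X_0,Y_0)$ is the newest. The pair of age $k$ is a *fixed point* if

$$
y_{jk}\sum_i w_{ij}x_{ik}>0\ \text{ for all } j,\qquad x_{ik}\sum_j w_{ij}y_{jk}>0\ \text{ for all } i. \tag{1.1}
$$

Ties count as errors, since otherwise the zero matrix would store everything. The *capacity* $K$ is the largest number such that each pair of age less than $K$ is a fixed point with probability at least $0.9$. Any fixed level in $(1/2,1)$ gives the same results.

The outer-product rule stores about

$$
C=\frac{n}{2\log n}
$$

pairs (see McEliece et al. 1987 for the Hopfield network), and it fails if learning continues. Leung and Chan (1997) asked for learning that is local, incremental, and bounded. They analyzed the rule

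$$
w\leftarrow\alpha w+z, \tag{1.2}
$$

where the input $z$ is the product of the values of the two connected neurons. With $\alpha^2=1-e/C$, it keeps about $C/e$ pairs. In their simulation of error-free recall it also outperformed learning within bounds, in which $w+z$ is clipped to an interval. Their analysis does not say whether the factor $1/e$ belongs to equation 1.2 or to forgetting itself.

To answer this we need a general model. A *Markov synapse* has a standard Borel state space, and its weight is a real function of its state. On input $z=\pm1$ it moves according to a kernel $P_\pm$, using private randomness. Put $P=(P_++P_-)/2$. Each synapse starts independently from a stationary law $\pi$ of $P$, which models a memory long in use. The rules may depend on $n$ and may differ from synapse to synapse. We use three further notions.

1. **Order.** A synapse is *ordered* if its states form a closed subset of $\mathbb R$, its weight is a nondecreasing function of the state, $P$ preserves nondecreasing functions, and $\pi$ is ergodic.
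2. **Coarseness.** An ordered synapse has *coarseness* at most $\gamma$ if, from every state, the closed interval between that state and the next has $\pi$-measure at most $\gamma$ almost surely.
3. **Entropy production.** For consecutive stationary states $\sigma,\sigma'$, the *entropy production* $\mathcal S$ is the relative entropy of the law of $(\sigma,\sigma')$ with respect to that of $(\sigma',\sigma)$. Detailed balance means $\mathcal S=0$.

Equation 1.2 with $\alpha\to1$ is ordered and has vanishing coarseness. So does learning within bounds, with an integer bound tending to infinity. The definitions require no linearity, smoothness, or moment condition.

The upper bounds below hold for every $t$. The statements of attainment assume $t\ge C$.

**Theorem 1.** *If all synapses are ordered and have coarseness at most $\gamma_n\to0$, then*
$$K\le(1/e+o(1))\,C.$$
*Equation 1.2 with $\alpha^2=1-e/C$ attains this bound.*

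**Theorem 2.** *Arbitrary Markov synapses satisfy $K\le(1+o(1))C$. Suppose that every synapse has $\mathcal S\le\delta/C$.*

*(a) If $\delta=\delta_n\to0$, then $K\le(1/e+o(1))C$. A rule in detailed balance attains this bound.*

*(b) If $\delta$ is fixed, then*
$$K\le\Big(1-\frac1{768(1+\delta)}+o(1)\Big)C.$$

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is a rule with $K\ge(1-\varepsilon)C$ for large $n$. Its only state variable is the weight, which has magnitude $O(1)$ and takes $O(\sqrt C)$ values. Its entropy production is $O(1/C)$. The constants depend only on $\varepsilon$.*

Particular forgetting rules have been studied by simulation and replica-symmetric calculation, with recall errors allowed (Parisi 1986; Mézard et al. 1986; van Hemmen et al. 1988; Lepre 2026). Markov synapses have mostly been compared by signal-to-noise ratio (Amit and Fusi 1994; Fusi and Abbott 2007; Benna and Fusi 2016). The closest general bounds are the envelope of Lahiri and Ganguli (2013) and the information bound of Wang et al. (2026). Both weaken as the number of states grows. Theorems 1 and 2(a) have a sharp constant that is independent of this number, and they concern the fixed points themselves.

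The role of detailed balance resembles that of normality in linear recurrent networks (Ganguli et al. 2008). Entropy production is also known to limit clocks (Barato and Seifert 2016) and signal tracking (Chen and Limmer 2026).

Section 2 reduces the storage problem to a property of one synapse. Section 3 proves theorems 1 and 2(a). Its main step shows that ordered synapses of small coarseness are nearly reversible on every time scale. Section 4 proves the remaining statements, and Section 5 concludes.

## 2 Properties of Markov Synapses

We use the following notation and elementary facts.

- $L=\log n$, $T=\lceil\sqrt n\,\rceil$, and $\operatorname{cl}(a)=\max(-1,\min(1,a))$.
- For one synapse, $z_k$ is the input of age $k$ and $\sigma_k$ is the state just after that input. A synapse considered alone is extended stationarily to the infinite past. Norms and inner products of functions of the state refer to $\pi$. We have
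$$E\big(\varphi(\sigma_0)-P\varphi(\sigma_1)\big)^2=\|\varphi\|_2^2-\|P\varphi\|_2^2. \tag{2.1}$$
- Synapse $(i,j)$ has inputs $z_{ijk}=x_{ik}y_{jk}$. The synapses of any one neuron are independent.
- $\mathcal K$ is the cone of nondecreasing functions in $L^2(\pi)$ when we prove theorem 1. Otherwise it is all of $L^2(\pi)$. In both cases $P\mathcal K\subset\mathcal K$.
- If $\psi(\sigma_0)$ is the $L^2$ projection of a random variable $Z$ on $\{g(\sigma_0):g\in\mathcal K\}$, then
$$E[Zg(\sigma_0)]\le\langle\psi,g\rangle\quad(g\in\mathcal K),\qquad\text{with equality for }g=\psi. \tag{2.2}$$
Since $\psi\pm\chi(\psi)\in\mathcal K$ for every 1-Lipschitz $\chi$, we have $\psi=E[Z\mid\psi]$. Projection therefore preserves the mean and increases no $L^q$ norm.
- For a probability distribution $\mu$ on ages, $Z_\mu=\sum_k\mu(k)z_k$, and $M(\mu)$ is the $L^2$ norm of its projection. With $|\cdot|_2$ the Euclidean norm,
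$$\|Z_\mu\|_4\le3^{1/4}|\mu|_2,\qquad|M(\mu)-M(\nu)|\le|\mu-\nu|_2. \tag{2.3}$$
The first inequality holds for arbitrary real coefficients.

We will show that the ages charged by $\mu$ cannot all be stored if every synapse has $M(\mu)^2$ appreciably below $1/C$. The weights may have heavy tails, and errors at different neurons are dependent. We handle these two difficulties by Lindeberg's replacement method and by a change of measure with a truncated second moment.

**Lemma 1** (Esseen 1968). *Let $V_i$ be independent, with independent copies $V_i'$. The probability that $\sum_iV_i$ lies in a given interval of length one is at most $A\big(\sum_iE\operatorname{cl}(V_i-V_i')^2\big)^{-1/2}$, where $A$ is an absolute constant.*

**Lemma 2.** *Let $(\xi_i,w_i)\in\{\pm1\}\times\mathbb R$, $i\le n$, be independent. Put $u_i=\operatorname{cl}(w_i)$ and*
$$\tau_i=\sup_{b\ge1}\big|E[\xi_i\operatorname{sgn}(w_i)1\{|w_i|>b\}]\big|.$$
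*Suppose that $\sum_iEu_i^2=L$ and*
$$\sum_i(E\xi_iu_i)^2\le L^{-2},\qquad\sum_i\tau_i\le2/L. \tag{2.4}$$
*Let $Q$ be a product law whose factors have densities within $1\pm2n^{-1/3}$ with respect to the original ones. If $\sum_iE_Q\xi_iu_i\le2$, then $Q(\sum_i\xi_iw_i>0)\le1/2+o(1)$, uniformly.*

**Proof of Lemma 2.** Put $e_i=Eu_i^2$ and $m_i=E_Q\xi_iu_i$. Since $|m_i|\le|E\xi_iu_i|+2n^{-1/3}\sqrt{e_i}$, we have $\sum m_i^2=O(L^{-2})$.

Let $\ell=L^{2/5}$. Take a smooth nondecreasing $\phi$ that is $0$ below $-2\ell$ and $1$ above $-\ell$, with $s$th derivative $O(\ell^{-s})$ for $s\le3$. For large $n$, the probability in question is at most $E_Q\phi(\sum_i(\xi_iw_i-m_i))$.

Replace the summands one at a time by $\epsilon_iw_i$, where $w_i$ has its original law and $\epsilon_i$ is a fresh fair sign. At step $i$, let $F(a)$ be the expectation of $\phi$ at $a$ plus the other summands. Write
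$$F(a)=F(0)+F'(0)\operatorname{cl}(a)+r(a).$$
Then $r(a)=O(\operatorname{cl}(a)^2)$ and $F'(a)-F'(0)=O(|\operatorname{cl}(a)|)$. Expanding in $m_i$ gives
$$E_QF(\xi_iw_i-m_i)=F(0)+Er(\xi_iw_i)+O\big(n^{-1/3}e_i+|m_i|\sqrt{e_i}+m_i^2\big).$$
Also $EF(\epsilon_iw_i)=F(0)+Er(\epsilon_iw_i)$.

The two expectations of $r$ differ by $E[\xi_ir_o(w_i)]$, where $r_o$ is the odd part of $r$. On $[-1,1]$ we have $r_o(a)=O(\ell^{-3}a^2)$. For $|a|>1$,
$$r_o(a)=\operatorname{sgn}(a)\Big(r_o(1)+\int_1^\infty1\{|a|>b\}\,\frac{F'(b)+F'(-b)}2\,db\Big).$$
Since $F'\ge0$ and $\int F'\le1$, the difference is $O(\ell^{-3}e_i+\tau_i)$. The total replacement error is thus $O(Ln^{-1/3}+L^{-1/2}+L\ell^{-3})=o(1)$.

Finally, $V_i=\epsilon_iw_i$ is symmetric and $E\operatorname{cl}(V_i-V_i')^2\ge e_i/2$. By lemma 1, $E\phi(\sum V_i)\le1/2+O(\ell/\sqrt L)$. ∎

For a function $v$ of the inputs and private randomness of one synapse, write
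$$\Delta_lv=E[v\mid z_l,z_{l+1},\dots]-E[v\mid z_{l+1},\dots].$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. Let $k$ be an age and $J$ a set of at least $n^{1-o(1)}$ neurons of $F_Y$. For $j\in J$, let $v_{ij}$ be such functions, satisfying for all $l$*
$$Ev_{ij}=0,\quad|v_{ij}|\le n^{-1/3},\quad\sum_iEv_{ij}^2\le2(1-\varepsilon)L,\quad\sum_iE(\Delta_lv_{ij})^2\le n^{-1/3}. \tag{2.5}$$
*Put $\beta_{ij}=E[z_{ijk}v_{ij}]$, $\rho_{ij}=1-z_{ijk}v_{ij}+\beta_{ij}$, and $\Lambda_j=\prod_i\rho_{ij}$. Then, uniformly over events $\mathcal A$,*
$$\operatorname{Prob}(\mathcal A)\le\max_{j\in J}E[\Lambda_j1_{\mathcal A}]+o(1).$$

**Proof of Lemma 3.** We have $E\rho_{ij}=1$ and $|\rho_{ij}-1|\le2n^{-1/3}$. Since $\beta_{ij}=E[z_{ijk}\Delta_kv_{ij}]$, we also have $\sum_i\beta_{ij}^2\le n^{-1/3}$.

For $\theta=\varepsilon/4$, a second-order expansion gives
$$E\Lambda_j^{1+\theta}\le\exp\Big\{\Big(\frac{\theta(1+\theta)}2+o(1)\Big)\sum_iEv_{ij}^2\Big\}\le n^{\theta(1-3\varepsilon/4)+o(1)}.$$
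Hence $\tilde\Lambda_j=\Lambda_j1\{\Lambda_j\le n^{1-\varepsilon/2}\}$ has mean $1-o(1)$.

Let $j\ne j'$, and condition on the histories $y_j,y_{j'}$ of the two neurons. Different indices $i$ are then independent, and $z_{ijk}z_{ij'k}$ is a fixed sign. Therefore
$$E[\Lambda_j\Lambda_{j'}\mid y_j,y_{j'}]\le\exp(|\Theta|+n^{-1/3}),\qquad\Theta=\sum_iE[v_{ij}v_{ij'}\mid y_j,y_{j'}].$$
Write $\hat v_{ij}(S)=E[v_{ij}\prod_{l\in S}z_{ijl}]$. Then
$$\Theta=\sum_{S\ne\emptyset}\sum_i\hat v_{ij}(S)\hat v_{ij'}(S)\prod_{l\in S}y_{jl}y_{j'l}.$$
Group the terms by $l=\min S$. Read from old to new, the groups are martingale differences. By Cauchy–Schwarz, the square of group $l$ is at most
$$\Big(\sum_iE(\Delta_lv_{ij})^2\Big)\Big(\sum_iE(\Delta_lv_{ij'})^2\Big).$$
These bounds sum to at most $2Ln^{-1/3}$. Azuma's inequality gives $Ee^{|\Theta|}\to1$.

The average of $\tilde\Lambda_j$ over $J$ thus has mean $1-o(1)$ and second moment at most $n^{1-\varepsilon/2}/|J|+1+o(1)$. It tends to $1$ in $L^2$. Multiplying by $1_{\mathcal A}$ and taking expectations proves the lemma. ∎

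**Lemma 4.** *Let $\mu$ be a distribution on the ages at most $K-T$, with $\max_k\mu(k)=O(1/C)$. Then some synapse has $C\,M(\mu)^2\ge1-o(1)$.*

**Proof of Lemma 4.** Suppose that, along a subsequence, all synapses have $CM(\mu)^2\le1-2\varepsilon$.

*Normalization.* Add to the weights independent Gaussian variables so small that no fixed-point probability falls by more than $1/n$. The weights then have no atoms. We use only the first family of inequalities in equation 1.1, so we may rescale the weights of each neuron $j$. Do this so that $u_{ij}=\operatorname{cl}(w_{ij})$ satisfies $\sum_iEu_{ij}^2=L$. For each synapse, $g=E[u\mid\sigma_0]$ belongs to $\mathcal K$.

*Choice of $v$.* For each synapse, clip $Z_\mu$ at $\pm n^{-1/3}$. By Hoeffding's inequality this changes it by $o(n^{-2})$ in $L^2$. Let $\psi$ be the projection of the clipped variable, and put
$$v=\frac1T\sum_{r=0}^{T-1}\psi(\sigma_r).$$
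The first three conditions in equation 2.5 hold because $n/C=2L$. By equation 2.1 and Jensen's inequality,
$$E(\Delta_l\psi(\sigma_r))^2\le\|P^{l-r}\psi\|_2^2-\|P^{l-r+1}\psi\|_2^2\qquad(r\le l),$$
and the left side vanishes for $r>l$. Summing over $r$ gives $E(\Delta_lv)^2\le\|\psi\|_2^2/T$. This yields the fourth condition.

*Choice of the age.* Let $\tilde\mu$ be the convolution of $\mu$ with the uniform law on $\{0,\dots,T-1\}$. It is supported on ages below $K$. Put
$$d_{jk}=\sum_iE[(z_{ijk}-v_{ij})u_{ij}].$$
By stationarity and equation 2.2, each synapse satisfies
$$\sum_k\tilde\mu(k)E[z_ku]=\frac1T\sum_{r<T}E[Z_\mu P^rg(\sigma_0)]\le\frac1T\sum_{r<T}\langle\psi,P^rg\rangle+o(n^{-2}).$$
The last average is $E[vu]$, so $\sum_k\tilde\mu(k)d_{jk}\le o(1)$.

Bessel's inequality gives
$$\sum_k\sum_i(Ez_{ijk}u_{ij})^2\le L. \tag{2.6}$$
With Cauchy–Schwarz and $\max\tilde\mu=O(L/n)$, this gives $\sum_k\tilde\mu(k)d_{jk}^2=O(L^2)$. If $m$ is the $\tilde\mu$-mass of $\{k:d_{jk}\le1\}$, then $1-m-O(L\sqrt m)\le o(1)$. Hence $m\ge c/L^2$ for a constant $c>0$.

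Next we check equation 2.4 for neuron $j$, with $\xi_i=z_{ijk}$. By equation 2.6, its first inequality fails for at most $L^3$ ages. For the second, put $q_i=\operatorname{Prob}(|w_{ij}|>1)$, so that $\sum q_i\le L$. Choose $D=\lceil L^2\rceil$ thresholds $b_{is}$, starting at $1$, that cut this event into pieces of equal probability. With $\chi_{is}=\operatorname{sgn}(w_{ij})1\{|w_{ij}|>b_{is}\}$,
$$\sum_i\tau_i\le\frac1L+\sum_{i,s}|Ez_{ijk}\chi_{is}|.$$
By Hölder's inequality and equation 2.3, the sequence $(Ez_{ijk}\chi_{is})_k$ has Euclidean norm at most $3^{1/4}q_i^{3/4}$. The double sum, as a sequence in $k$, therefore has norm $O(Dn^{1/4}L^{3/4})$. It exceeds $1/L$ for at most $n^{1/2+o(1)}$ ages. All the exceptional ages together have $\tilde\mu$-mass $o(L^{-2})$.

Averaging over $j$, we find an age $k<K$ and a set $J$ of at least $cp/(2L^2)$ neurons for which both $d_{jk}\le1$ and equation 2.4 hold.

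*Contradiction.* For $j\in J$, let $Q$ have density $\Lambda_j$. Then
$$\sum_iE_Qz_{ijk}u_{ij}=d_{jk}+\sum_i\beta_{ij}Ez_{ijk}u_{ij}\le2.$$
By lemma 2, neuron $j$ is correct with $Q$-probability at most $1/2+o(1)$. By lemma 3, the pair of age $k$ is a fixed point with probability at most $1/2+o(1)$. This contradicts $k<K$. ∎

## 3 The Optimal Forgetting Rule

### 3.1 Approximate Reversibility

For $\lambda>0$, put
$$R=\lambda\sum_{r\ge0}(1+\lambda)^{-r-1}P^r,\qquad\text{so that}\quad(I-P)R=\lambda(I-R). \tag{3.1}$$
This operator runs the synapse for a geometric time of mean $1/\lambda$. It preserves $\mathcal K$ and contracts every $L^q$ norm.

An ordered synapse can have infinite entropy production, as equation 1.2 does. Nevertheless, $R$ is nearly symmetric on nondecreasing functions. The proof uses the dual chain of Siegmund (1976), which here is the evolving-set martingale of Morris and Peres (2005). We apply to it a discrete form of the Wronskian argument for one-dimensional diffusions.

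**Lemma 5.** *For an ordered synapse of coarseness at most $\gamma\in(0,1]$, every $\lambda>0$, and all nondecreasing $\varphi,\psi\in L^4(\pi)$,*
$$|\langle\varphi,R\psi\rangle-\langle R\varphi,\psi\rangle|\le A\gamma^{1/9}\|\varphi\|_4\|\psi\|_4,$$
*where $A$ is an absolute constant.*

**Proof of Lemma 5.** We first pass to quantiles. From $x\in(0,1)$, take the $x$-quantile of $\pi$ and make one step of $P$, reaching a state $s$. Then move to $\pi((-\infty,s))+U\pi(\{s\})$, with $U$ uniform on $[0,1]$. The new chain preserves nondecreasing functions, has the uniform law as an ergodic stationary law, and has steps of length at most $\gamma$. The quantile function maps it onto the original stationary chain. So it suffices to treat the new chain, which we again call $P$.

*The dual chain.* Write $1_y$ for the indicator of $[0,y]$. The function $P1_y$ is nonincreasing with values in $[0,1]$. Hence $P1_y=E1_Y$ almost everywhere, for a random $Y\in[0,1]$. Stationarity gives $EY=y$, and the step bound gives $|Y-y|\le\gamma$.

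Iteration defines a Markov martingale $(Y_r)$ started at $y$, with
$$\langle1_x,P^r1_y\rangle=E\min(x,Y_r).$$
By the mean ergodic theorem, its limit satisfies $E\min(x,Y_\infty)=xy$ for all $x$. Thus $Y_\infty\in\{0,1\}$.

Put $B(x,y)=\langle1_x,R1_y\rangle$. This is a joint distribution function with uniform marginals, so it is nondecreasing and 1-Lipschitz in each variable. For fixed $x$, let
$$F(y)=B(x,y),\qquad a(y)=\min(x,y)-F(y).$$
The function $a$ is nonnegative and 1-Lipschitz, and it vanishes at $0$ and $1$. Equation 3.1 gives
$$F(y)-EF(Y_1)=\lambda a(y). \tag{3.2}$$

*Second differences.* Let $\eta=1/\lceil\gamma^{-1/3}\rceil$, and let $y$ range over the grid $\{\eta,2\eta,\dots,1-\eta\}$. Define
$$\mathcal DF(y)=F(y)-\tfrac12\big(F(y-\eta)+F(y+\eta)\big).$$
Start the martingale at $y$, and let $\tau\le\infty$ be its exit time from $(y-\eta,y+\eta)$. Then $Y_\tau$ is within $\gamma$ of an endpoint of this interval. This also holds when $\tau=\infty$, because $Y_\infty\in\{0,1\}$.

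Let $\omega_y$ be $\lambda$ times the expected occupation measure before $\tau$. Summing equation 3.2 gives $\int a\,d\omega_y=F(y)-EF(Y_\tau)$. At $Y_\tau$, the function $F$ is within $\gamma$ of the affine function that agrees with it at $y\pm\eta$. Since $EY_\tau=y$,
$$\Big|\mathcal DF(y)-\int a\,d\omega_y\Big|\le\gamma,\qquad\sum_y\int a\,d\omega_y\le\frac\eta2+\frac\gamma\eta. \tag{3.3}$$
The second inequality follows from the first, because $\sum_y\mathcal DF(y)$ telescopes to at most $\eta/2$.

*Symmetry.* Let $x,\tilde x$ be grid points, and define $\tilde F,\tilde a$ from $\tilde x$. Summation by parts gives $\sum_y(\tilde a\,\mathcal Da-a\,\mathcal D\tilde a)=0$. On the grid, $\mathcal D\min(x,\cdot)$ is $\eta/2$ at $x$ and zero elsewhere. Hence
$$\frac\eta2\big(B(x,\tilde x)-B(\tilde x,x)\big)=\sum_y\big(\tilde a(y)\mathcal DF(y)-a(y)\mathcal D\tilde F(y)\big). \tag{3.4}$$
The measure $\omega_y$ is the same for $x$ and $\tilde x$. For $|s-y|\le\eta$, the Lipschitz bounds give
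$$|\tilde a(y)a(s)-a(y)\tilde a(s)|\le\eta\,(a(s)+\tilde a(s)).$$
Integrate this against $\omega_y$ and use equation 3.3. The right side of equation 3.4 then has magnitude at most $\eta^2+2\gamma+2\gamma/\eta$. Therefore
$$|B(x,\tilde x)-B(\tilde x,x)|=O(\eta+\gamma/\eta^2)=O(\gamma^{1/3}).$$
By the Lipschitz property this holds off the grid as well.

*General functions.* Put $\bar x=\min(x,1-x)$. Uniform marginals imply $|B(x,y)-B(y,x)|\le\min(\bar x,\bar y)$. The geometric mean of our three bounds is $O(\gamma^{1/9}\bar x^{1/3}\bar y^{1/3})$. Hoeffding's covariance formula gives
$$\langle\varphi,R\psi\rangle-\langle R\varphi,\psi\rangle=\iint\big(B(x,y)-B(y,x)\big)\,d\varphi(x)\,d\psi(y).$$
Finally, by Hölder's inequality,
$$\int\bar x^{1/3}d\varphi=\frac13\int\bar x^{-2/3}\,|\varphi(x)-\varphi(\tfrac12)|\,dx=O(\|\varphi\|_4).\qquad∎$$

**Lemma 6.** *For any Markov synapse, any $r\ge1$, and all $\varphi,\psi\in L^4(\pi)$,*
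$$|\langle\varphi,P^r\psi\rangle-\langle P^r\varphi,\psi\rangle|\le2\sqrt{r\mathcal S}\,\|\varphi\|_4\|\psi\|_4.$$
*The same holds with $R$ in place of $P^r$ and $1/\lambda$ in place of $r$.*

**Proof of Lemma 6.** Let $f$ and $f^*$ be densities, with respect to a common measure, of a stationary path of $r$ steps and of its reversal. By the chain rule their relative entropy is $r\mathcal S$. Hence $\int(\sqrt f-\sqrt{f^*})^2\le r\mathcal S$.

Let $G$ be $\varphi$ at the first state times $\psi$ at the last. Under either law its $L^2$ norm is at most $\|\varphi\|_4\|\psi\|_4$. Apply Cauchy–Schwarz to $\int G(\sqrt f+\sqrt{f^*})(\sqrt f-\sqrt{f^*})$. Averaging over $r$ with Jensen's inequality gives the statement for $R$. ∎

### 3.2 The Factor $1/e$

We now prove the upper bounds in theorems 1 and 2(a). By lemmas 5 and 6, either hypothesis implies the following. Whenever $\lambda C$ is a positive constant,
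$$\langle R\varphi,\psi\rangle=\langle\varphi,R\psi\rangle+o(1)\|\varphi\|_4\|\psi\|_4\qquad(\varphi,\psi\in\mathcal K\cap L^4), \tag{3.5}$$
uniformly over the synapses.

Suppose that $K\ge\kappa C$ along a subsequence, with $\kappa>1/e$. Fix $\kappa'\in(1/e,\kappa)$ and a large integer $N$, and put $\lambda=N/(\kappa'C)$. Define $\nu$ by $R^N=\sum_k\nu(k)P^k$. It is the law of a sum of $N$ geometric variables, so it has mean $\kappa'C$ and $\max\nu\le\lambda$.

Take the synapse with the largest $M(\nu)$, and let $g$ be the projection of $\sqrt C\,Z_\nu$. By equation 2.3, $\|g\|_4$ is bounded as $n\to\infty$. Put $r_i=\|R^ig\|_2$ and $\varphi=R^Ng$. By equation 2.2 and stationarity,
$$CM(\nu)^2=r_0^2=\sqrt C\,E[Z_\nu g(\sigma_0)]=\sqrt C\,E[z_0\varphi(\sigma_0)].$$
Since $z_0$ is independent of $\sigma_1$, equations 2.1 and 3.1 give
$$\big(E[z_0\varphi(\sigma_0)]\big)^2\le\|\varphi\|_2^2-\|P\varphi\|_2^2\le2\langle\varphi,(I-P)\varphi\rangle\le2\lambda\,r_N(r_{N-1}-r_N).$$
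Hence
$$r_0^4\le\frac{2N}{\kappa'}\,r_N(r_{N-1}-r_N). \tag{3.6}$$
On the other hand, equation 3.5 gives
$$r_i^2=\langle R^{i-1}g,R^{i+1}g\rangle+o(1)\le r_{i-1}r_{i+1}+o(1).$$

Consider any subsequential limit of $(r_0,\dots,r_N)$. If $r_N=0$, then $r_0=0$ by equation 3.6. Otherwise the ratios $r_i/r_{i-1}$ are nondecreasing in $i$. With $x=r_N/r_{N-1}\le1$, we get $r_{N-1}\le x^{N-1}r_0$, and so
$$r_0^2\le\frac{2N}{\kappa'}\,x^{2N-1}(1-x)\le\frac{2N}{2N-1}\cdot\frac1{e\kappa'}. \tag{3.7}$$

Let $\mu$ be $\nu$ conditioned on the ages below $(\kappa+\kappa')C/2$. A fourth-moment bound shows that the discarded mass is $O(N^{-2})$, with a constant depending only on $\kappa$ and $\kappa'$. Thus $|\mu-\nu|_2^2=O(\lambda N^{-2})=O(1/(NC))$.

Since $e\kappa'>1$, equations 2.3 and 3.7 show that, for $N$ large enough, the largest value of $CM(\mu)^2$ over the synapses has upper limit below $1$. This contradicts lemma 4, and the two upper bounds follow.

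### 3.3 Rules That Attain the Bound

The next lemma is the union bound of Leung and Chan, written for a general synapse.

**Lemma 7.** *Let all synapses follow one rule, with $Ew^2\le V$ and $Ew^8=O(V^4)$, where $V>0$. Fix $\varepsilon>0$. Uniformly over the ages with $E[z_kw]\ge s:=\sqrt{(1+\varepsilon)V/C}$, the pair of age $k$ is a fixed point with probability tending to one.*

**Proof of Lemma 7.** Clip the weights at $\pm n^{1/3}\sqrt V$. The probability that any weight changes is $O(n^{-2/3})$, and $E[z_kw]$ changes by $o(s)$. Each sum in equation 1.1 has at least $n$ independent terms. Since $n^{1/3}\sqrt V\,s=o(V)$, Bernstein's inequality bounds the probability that the sum is nonpositive by
$$\exp\{-(1-o(1))ns^2/(2V)\}=n^{-1-\varepsilon+o(1)}.$$
There are $O(n)$ such sums. ∎

For equation 1.2 with $\alpha^2=1-e/C$, we have $V=C/e$, $E[z_kw]=\alpha^k$, and $Ew^8\le105V^4$. Lemma 7 covers all $k\le(1-\varepsilon)C/e$, for any fixed $\varepsilon>0$. This completes theorem 1.

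For theorem 2(a), let $m=\lfloor C/e\rfloor$ and $w\in\{-m,\dots,m\}$. Replace $w$ by $w+z$, but reject a move away from zero with probability $|w|/m$. This is a birth-and-death chain, so it is in detailed balance.

Its stationary law is symmetric, with $\pi(w+1)/\pi(w)=1-w/m$ for $w\ge0$. Hence $Ew^8=O(m^4)$, and the probability $a$ of accepting a move tends to one. The conditional mean of the next weight is $(1-\frac1{2m})w$. It follows that
$$Ew^2=am,\qquad E[z_kw]=a\Big(1-\frac1{2m}\Big)^k.$$
Lemma 7 again covers all $k\le(1-\varepsilon)C/e$. This completes theorem 2(a).

Order preservation cannot be dropped from theorem 1. Take $m=\lfloor(1-\varepsilon)C\rfloor$ and $w=\sum_{k<m}(1+3^{-k-1})z_k$. The ternary digits of $w$ reveal the last $m$ inputs, so $w$ can be updated from itself and the new input. Its steps are at most $3$, while its law is spread over a range of order $\sqrt m$. By lemma 7, this rule keeps $m$ pairs. It uses $2^m$ states, however, and has infinite entropy production.

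## 4 Magnitude of the Entropy Production

### 4.1 The Necessary Amount

We prove the remaining parts of theorem 2. Here $\mathcal K=L^2(\pi)$, so projection is conditional expectation. Put
$$Z_{a,b}=\sum_{a\le k<b}z_k,\qquad D_b=E\big(Z_{0,b}-E[Z_{0,b}\mid\sigma_0]\big)^2.$$
Conditioning $Z_{0,b+1}-f(\sigma_0)$ on everything before the last update gives $Z_{1,b+1}-Pf(\sigma_1)$. By stationarity, $D_b$ is therefore nondecreasing in $b$.

We may assume $K\ge C/2$. Apply lemma 4 to the uniform law on the first $m=\min(K,\lfloor2C\rfloor)-T$ ages. Some synapse has
$$0\le D_m=m-m^2M(\mu)^2\le m(1-m/C)+o(C)\le C-m+o(C). \tag{4.1}$$
This proves $K\le(1+o(1))C$. In particular $m=K-T$ for large $n$.

Now let $\mathcal S\le\delta/C$. For this synapse put
$$r=\Big\lfloor\frac C{48(1+\delta)}\Big\rfloor,\qquad g=E[Z_{0,r}\mid\sigma_0].$$
Then $2r\le m$ and $\|g\|_4^2\le\sqrt3\,r$. Let $P^*$ be the adjoint of $P$. The Markov property gives $P^{*r}g=E[Z_{r,2r}\mid\sigma_0]$. Since $Z_{r,2r}=Z_{0,2r}-Z_{0,r}$,
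$$\|P^{*r}g\|_2^2\ge r-4D_m.$$
Since $Z_{0,r}$ is independent of $\sigma_{2r}$,
$$\langle g,P^{2r}g\rangle=E\big[g(\sigma_{2r})(g(\sigma_0)-Z_{0,r})\big]\le\sqrt{rD_m}.$$
Apply lemma 6 with $\varphi=P^{*r}g$ and $\psi=g$. It shows that the two left sides differ by at most $2\sqrt{3r\mathcal S}\,r\le r/2$. Thus $4D_m+\sqrt{rD_m}\ge r/2$, which forces $D_m\ge r/16$. With equation 4.1, this proves theorem 2(b).

### 4.2 A Sufficient Amount

To prove theorem 3 we keep partial sums in a short queue, as sliding-window counting algorithms do (Datar et al. 2002). A shift of the queue erases only coarse digits, and this keeps the entropy production small.

Fix large integers $d,b$ and a small $\vartheta\in(0,1)$, to be chosen in this order. Put
$$m=\lceil(1-\varepsilon)C\rceil,\qquad q=(1-\varepsilon/2)d/m,\qquad H=\lfloor q^{-1/2}\rfloor.$$
The state consists of a counter $F\in\{0,\dots,H-1\}$ and registers $B_1,\dots,B_d\in\{-b,\dots,b\}$. The weight is $w=B_1+\dots+B_d$. At each update, one of three moves is chosen independently.

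1. **Count**, with probability $1-q-\vartheta q$. Add $z$ to $F$ modulo $H$, and add the carry to $B_1$ modulo $2b+1$.
2. **Shift**, with probability $q$. Replace the registers by $(0,B_1,\dots,B_{d-1})$.
3. **Redraw**, with probability $\vartheta q$. Draw all registers uniformly.

The chain is irreducible and has $H(2b+1)^d=O(\sqrt C)$ states.

*Entropy production.* By stationarity, $\mathcal S=E\log[P(\sigma,\sigma')/P(\sigma',\sigma)]$. Count moves are the only ones that change $F$, and they are symmetric. The other moves have total probability at most $2q$. Each can be undone with probability at least $\vartheta q(2b+1)^{-d}$. Hence
$$\mathcal S\le2q\log\big(2(2b+1)^d/\vartheta\big)=O(1/C).$$

*Signal.* Call the steps since the $d$th most recent shift the window, and let $W$ be its length. Then $EW\le d/q$, and the window contains a redraw with probability at most $d\vartheta$. For $k<m$, Chebyshev's inequality shows that age $k$ is a count move in the window with probability at least $1-4/(\varepsilon^2d)-o(1)$.

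Condition on the moves and the redrawn values. The counter is a stationary walk on a cycle, so at any given time it is uniform and independent of the inputs. Consider a register that starts from $B$ and counts a block of inputs with sum $S$. It receives the net carry $\lfloor(F+S)/H\rfloor$, where $F$ is the counter at the start of the block. This is an unbiased random rounding of $S/H$.

Given the inputs, the mean of the register is therefore $\chi(B+S/H)$, where $\chi$ interpolates linearly the reduction of integers modulo $2b+1$. The slope of $\chi$ is $1$ on $[-b,b]$ and at least $-2b$ everywhere. Different registers count disjoint blocks.

Hence the conditional value of $H\,E[z_kw]$ is always at least $-2b$. Suppose that the window has no redraw. The value is then zero unless age $k$ is a count move in the window. In that case Chebyshev's inequality bounds it below by $1-(2b+1)W/(bH-1)^2$. Averaging gives, uniformly for $k<m$,
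$$H\,E[z_kw]\ge1-\frac4{\varepsilon^2d}-O(d/b)-(2b+1)d\vartheta-o(1). \tag{4.2}$$

*Noise.* Suppose that the window has no redraw and that no block has a net carry larger than $b$ in magnitude. Then $w$ equals the net carry over the whole window, whose second moment is at most $EW/H^2+1/4$.

A carry larger than $b$ has probability $O(d/b^2)$. Without a redraw, $|w|$ is at most the sum of the magnitudes of the $d$ carries, and this sum has fourth moment $O(d^4)$. In all cases $|w|\le db$. Therefore
$$Ew^2\le d+\tfrac14+O(d^{5/2}/b)+d^3b^2\vartheta+o(1). \tag{4.3}$$

Given $d$, choose $b$ and then $\vartheta$ so that equations 4.2 and 4.3 yield $H\,E[z_kw]\ge1-5/(\varepsilon^2d)$ and $Ew^2\le V:=d+1$. If $d$ is large enough, then for large $n$ and all $k<m$,
$$\frac{(E[z_kw])^2}V\ge\Big(1-\frac5{\varepsilon^2d}\Big)^2\frac q{d+1}\ge\frac{1+\varepsilon/4}C.$$

Finally, change the weight of each state by at most $1/n$, so that distinct states have distinct weights. The weight now determines the state, and the estimates change only by factors $1+o(1)$. Lemma 7 gives $K\ge m$, which proves theorem 3.

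## 5 Conclusion

For error-free recall with stationary Markov synapses, the value $C/e$ found by Leung and Chan is the optimum of two large classes. One consists of ordered synapses of vanishing coarseness. The other consists of synapses whose entropy production over $C$ updates vanishes. In both, the reason is approximate reversibility, which makes the predictable part of a weight decay log-convexly. The capacity can be raised to any fixed fraction of $C$ below one at bounded entropy production per lifetime, but not to $C$ itself.

The three theorems also hold for a Hopfield network with $n+1$ neurons and no self-connections. The synapses of one neuron are still independent. The only change is in the second moment in lemma 3, where we first remove the two factors that belong to the connection between $j$ and $j'$. Each is at most $1+2n^{-1/3}$.

We have not determined whether order-preserving rules with large jumps can exceed $C/e$, or the exact optimum at a fixed $\delta>0$. Recall with errors, and rules whose input is more than the product of the two neurons' values, are outside our model.
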